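\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newlist{romanenum}{enumerate}{1}
\setlist[romanenum]{label=(\roman*), leftmargin=*}

\newcommand{\mY}{\mathcal{Y}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\ebias}{\mathrm{BIAS}}
\newcommand{\mae}{\mathrm{MAE}}
\newcommand{\eacc}{\mathrm{ACC}}
\newcommand{\fid}{\mathrm{fid}}
\newcommand{\efid}{\mathrm{FID}}
\newcommand{\pref}{p_{\mathrm{ref}}}
\newcommand{\pagg}{p_{\mathrm{agg}}}
\newcommand{\Dmax}{D_{\mathrm{argmax}}}

\declaretheorem{theorem}
\declaretheorem{corollary}

\title{Bounding Argmax Bias One Data Point at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

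\begin{abstract}
Demographic labels are often imputed by giving each person the class with the highest predicted probability, a step that can distort group counts. Dong, Schein, Wang, and Garg showed that for a calibrated classifier this \textit{argmax bias} is at most the classifier's mean absolute error, and that the bound is tight. Their proof transforms an arbitrary instance into a worst-case one.

We prove the full theorem by averaging a one-line inequality that holds at every data point. The argument is the same for any number of classes and uses no outside result. It also shows that, relative to the classifier's own average prediction, the bound holds on every dataset, in absolute value, and without calibration.
\end{abstract}

\section{Introduction}

Disparity audits and voter outreach often depend on race and ethnicity labels that were never recorded. A common remedy is to estimate a probability $q(y,x)$ for each class $y$ from features $x$ such as surname and address \citep{elliott2009}, and to report the class
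\[
a(x) = \arg\max_w q(w,x).
\]
The reported labels can overcount large groups even when the probabilities are exactly right. \citet{yee2021} named this effect argmax bias, and \citet{dong2025} found it to be substantial in a commercial voter file.

How large can the effect be? The main theorem of \citet[Theorem~1]{dong2025} gives a sharp answer.\footnote{Theorem numbers and descriptions of their proofs refer to the May 2024 arXiv version.} If $q$ is calibrated, the expected excess share of any class is at most the mean absolute error $\mae(q)=\bbE[1-q(Y,X)]$. Their proof divides the feature space into five regions and adds a continuous feature so that atoms can be split. It then moves probability mass between regions in two stages, tracking both bias and error, until it reaches an extremal example. This is done for two classes and then extended to more.

We observe that the comparison can be made before taking any expectation. For every class $y$,
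\begin{equation}
\bbI[a(X)=y]-q(y,X) \;\le\; 1-q(Y,X). \label{eq:key}
\end{equation}
If $a(X)\neq y$, the left side is at most zero. If $a(X)=y$, the inequality says that the largest score is at least the score of the true class. Under calibration, the expectation of the left side is the bias of $y$. The expectation of the right side is $\mae(q)$. This is the entire proof of the bound.

The note records the following.
\begin{enumerate}[label=(\arabic*),leftmargin=2em]
\item All three parts of the theorem, including tightness, follow from this pointwise view (Theorem~\ref{thm:main}). The statement and the tight example are due to \citet{dong2025}. Our contribution is the proof of the upper bound.
\item The same reasoning gives a guarantee for a single dataset that needs neither calibration nor true labels (Corollary~\ref{cor:sample}).
\item For completeness, we also treat their second theorem, on joint decision rules (Theorem~\ref{thm:joint}). Here we only condense their argument, and point out two qualifications that the original statement needs.
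\end{enumerate}

\subsection{Methods summary}

We use the setting of \citet{dong2025}. There are $N$ data points with features $x_i$ and true labels $y_i$ in a set $\mY$ of $K\ge2$ classes. A classifier gives a probability vector $q(x)=(q(y,x))_{y\in\mY}$ for each $x$. A possibly randomized \textit{decision rule} $D$ turns $q(x_1),\dots,q(x_N)$ into labels $\hat y_1,\dots,\hat y_N$.

\subsubsection{Decision desiderata}

The \textbf{accuracy} of the labels is $\frac1N\sum_i\bbI[\hat y_i=y_i]$. Relative to a reference distribution $\pref$ on $\mY$, their \textbf{bias} and \textbf{fidelity} are
\[
\bias(y)=\frac1N\sum_{i=1}^N\bbI[\hat y_i=y]-\pref(y),
\qquad
\fid=-\sum_{y\in\mY}|\bias(y)|.
\]
The biases sum to zero over the classes. The reference may depend on $x_1,\dots,x_N$. The two main choices are the \textbf{prior} $\Pr(y)$ and the \textbf{aggregate posterior} $\pagg(y)=\frac1N\sum_i q(y,x_i)$.

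\subsubsection{Overview of decision rules}

\begin{description}
\item[Argmax.] The rule $\Dmax$ sets $\hat y_i=a(x_i)$. Every argmax over classes returns the first maximizer in one fixed ordering of $\mY$.
\item[Independent rules.] These apply the same map to each $q(x_i)$ separately, with fresh randomness at each point. Examples are argmax and Thompson sampling, which draws $\hat y_i$ from $q(x_i)$.
\item[Joint rules.] These may use all $N$ score vectors, and $\pref$, to choose each label.
\end{description}

\section{Theoretical characterization of argmax bias}

This section gives the precise statements. Complete proofs appear in Appendix~\ref{sec:proofs}.

\subsection{Formal definitions}

The pairs $(x_i,y_i)$ are independent copies of $(X,Y)\sim F$, and $\Pr(y)$ abbreviates $\Pr(Y=y)$. The classifier is \textbf{calibrated} if, for each class $y$,
\[
\Pr\big(Y=y \mid q(y,X)\big)=q(y,X) \quad\text{almost surely}.
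\]
It is \textbf{Bayes optimal} if $q(y,X)=\Pr(Y=y\mid X)$ for each $y$, which implies calibration by the tower property. Its \textbf{mean absolute error} is $\mae(q)=\bbE[1-q(Y,X)]$.

We write $\eacc(D)$, $\ebias(y,D)$, and $\efid(D)$ for the expected accuracy, bias, and fidelity of a rule $D$. For $\gamma\in(0,1]$, let $O^\gamma(D)=\gamma\,\eacc(D)+(1-\gamma)\,\efid(D)$.

\subsection{Results: Argmax bias and classifier error}

\begin{restatable}{theorem}{mainthm}\label{thm:main}
Let $q$ be calibrated, let $N\ge1$, and let $\pref$ be the prior or the aggregate posterior. Write $z=\arg\max_w\Pr(w)$ for the plurality class. The following hold for every class $y$.
\begin{romanenum}
\item If $q(x)$ equals the prior for all $x$, then every point receives the label $z$, and
\[
\ebias(y,\Dmax)=\bbI[y=z]-\Pr(y).
\]
\item If $q(Y,X)=1$ almost surely, then $\ebias(y,\Dmax)=0$.
\item In all cases,
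\[
\ebias(y,\Dmax)\le\mae(q).
\]
For every $K\ge2$, there are $F$ and a calibrated $q$ with $\ebias(z,\Dmax)=\mae(q)>0$.
\end{romanenum}
\end{restatable}

This is Theorem~1 of \citet{dong2025}, without their assumption $N>K$. Parts (i) and (ii) evaluate the left side of \eqref{eq:key}, and part (iii) averages the inequality.

Calibration is used only to get $\bbE[q(y,X)]=\Pr(y)$, so that the two references have the same mean. For the aggregate posterior, we can therefore drop all probabilistic assumptions.

\begin{restatable}{corollary}{samplecor}\label{cor:sample}
Take any classifier $q$, any dataset $(x_i,y_i)_{i=1}^N$, and any set of classes $A\subseteq\mY$. Relative to the aggregate posterior, the argmax labels satisfy
\[
\Big|\sum_{y\in A}\bias(y)\Big|
\;\le\;\frac1N\sum_{i=1}^N\Big(1-\max_w q(w,x_i)\Big)
\;\le\;\frac1N\sum_{i=1}^N\big(1-q(y_i,x_i)\big).
\]
\end{restatable}

\subsection{Results: Independent versus joint rules}

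Following \citet{dong2025}, call a reference \textbf{non-trivial} if it always gives mass at least $1/N$ to the class $\arg\max_y\sum_i q(y,x_i)$. When $N>K$ the aggregate posterior is non-trivial, since its largest entry is at least $1/K$.

\begin{restatable}{theorem}{jointthm}\label{thm:joint}
Let $q$ be Bayes optimal and let $N>K$.
\begin{romanenum}
\item For each $\gamma$ and $\pref$, the maximum of $O^\gamma$ is attained by a joint rule.
\item The maximum of $O^1$ is attained by $\Dmax$.
\item Let $\pref$ be non-trivial, and let $D$ be an independent rule that differs from $\Dmax$ with positive probability. Then some joint rule $D'$ has $\eacc(D')\ge\eacc(D)$ and $\efid(D')>\efid(D)$, so $D$ maximizes no $O^\gamma$ with $\gamma<1$. If $q(X)$ almost surely has a unique largest entry, then $D$ does not maximize $O^1$ either.
\end{romanenum}
\end{restatable}

Theorem~2(iii) of \citet{dong2025} is worded more strongly: it allows an independent rule to maximize $O^\gamma$ only if $\gamma=1$ and the rule almost surely agrees with argmax. Both restrictions have exceptions, already for the aggregate posterior. First, with a perfect classifier, argmax has $\eacc=1$ and $\efid=0$, so it maximizes $O^\gamma$ for every $\gamma$. Second, ties matter. In the tight example for Theorem~\ref{thm:main}, Thompson sampling always picks a class with the largest score, so it maximizes $O^1$ while sometimes differing from $\Dmax$. The statement above accounts for both exceptions. Neither affects Theorem~\ref{thm:main}.

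\section{Discussion}

Rounding a score vector to its top class moves probability mass $1-\max_w q(w,x)$. Rounding it to the true class would move at least as much, and the average of that second amount is the mean absolute error. Since this comparison holds for each person, it also holds for each subpopulation. For example, an analyst can apply Corollary~\ref{cor:sample} to one county, with $A$ the set of all non-white classes, and bound from the scores alone how far discretization shifts their total share.

\paragraph{Limitations and extensions} Corollary~\ref{cor:sample} compares labels with scores, and so does not account for errors in the scores' own totals. Relative to the prior, some assumption is needed. The constant scores $(0.6,0.4)$ with prior $(0.1,0.9)$ give the first class a bias of $0.9$, while $\mae(q)=0.58$. Our proof shows that $\bbE[q(y,X)]=\Pr(y)$ is enough for the bound on class $y$.

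\appendix

\section{Extended Related Work}

\textit{Bias amplification and demographic imputation.} \citet{zhao2017} documented that predicted labels can exaggerate imbalances in the data. The fact that perfect prediction removes this amplification, part (ii) of Theorem~\ref{thm:main}, is credited by \citet{dong2025} to \citet{wang2021}. Other work studies how hard labels affect downstream quantities, including group disparities \citep{chen2019,chasalow2026} and regression coefficients \citep{kurbucz2026}. The only earlier proof of Theorem~\ref{thm:main} that we know is that of \citet{dong2025}.

\textit{Classical error bounds.} Behind \eqref{eq:key} is the standard fact that a point mass at a mode of a distribution is a nearest point mass in total variation; see, for example, \citet[Appendix~B.1]{peng2026}. For Bayes optimal $q$, the bound in Theorem~\ref{thm:main} can also be obtained from two classical steps:
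\[
\ebias(y,\Dmax)\le\Pr(a(X)\ne Y)\le\mae(q).
\]
The first is the coupling inequality. The second is the comparison of the Bayes risk with the asymptotic nearest-neighbor risk $\bbE[1-\sum_w q(w,X)^2]$ \citep{cover1967}, which here equals $\mae(q)$.

The second step can fail under the class-by-class calibration that the theorem assumes. Let $X=Y$ be uniform on $\{1,2,3\}$, let $q(X)$ be uniform on $\{Y-1,Y\}$ modulo $3$, and break ties toward the smaller class. This classifier is calibrated and has $\mae(q)=1/2$, but argmax errs with probability $2/3$.

\textit{What this note adds.} Inequality~\eqref{eq:key} compares the top score directly with the score of the true class. It thereby covers every calibrated classifier, with no reduction to a worst case and no appeal to the error rate.

\section{Theoretical analysis}\label{sec:proofs}

\subsection{Proofs}

\mainthm*
\begin{proof}
Taking expectations in the definition of calibration gives $\Pr(y)=\bbE[q(y,X)]$. Also $\bbE[\pagg(y)]=\bbE[q(y,X)]$. For either reference, therefore,
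\begin{equation}
\ebias(y,\Dmax)=\bbE\big[\,\bbI[a(X)=y]-q(y,X)\,\big]. \label{eq:bias}
\end{equation}

\noindent\textbf{Part (i).} Here $a(X)=z$ and $q(y,X)=\Pr(y)$. Substitute these into \eqref{eq:bias}.

\medskip\noindent\textbf{Part (ii).} Almost surely $q(X)$ is the point mass at $Y$, so $a(X)=Y$ and the integrand in \eqref{eq:bias} is zero.

\medskip\noindent\textbf{Part (iii).} We claim that
\[
\bbI[a(X)=y]-q(y,X)\le 1-q(Y,X).
\]
If $a(X)=y$, this holds because $q(y,X)\ge q(Y,X)$. Otherwise the left side is nonpositive and the right side is nonnegative. Taking expectations and using \eqref{eq:bias} gives $\ebias(y,\Dmax)\le\mae(q)$.

For tightness we use the example of \citet{dong2025}. Let $z$ be the first class in the tie-breaking order, and fix $c\in(0,1)$. With probability $1-c$, set $X=0$ and $Y=z$. With probability $c$, set $X=1$ and draw $Y$ uniformly from $\mY$. Then $z$ is the unique plurality class. Let $q$ be Bayes optimal, so that $q(0)$ is the point mass at $z$ and $q(1)$ is uniform. Almost surely $a(X)=z$ and $q(z,X)=q(Y,X)$, so \eqref{eq:bias} gives
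\[
\ebias(z,\Dmax)=\mae(q)=c\,(1-1/K)>0. \qedhere
\]
\end{proof}

\samplecor*
\begin{proof}
For each $i$,
\[
\bbI[a(x_i)\in A]-\sum_{y\in A}q(y,x_i)\;\le\;1-\max_w q(w,x_i)\;\le\;1-q(y_i,x_i).
\]
Indeed, if $a(x_i)\in A$ then the sum contains the largest score, and otherwise the left side is nonpositive. Averaging over $i$ bounds $\sum_{y\in A}\bias(y)$ from above. Replacing $A$ by its complement negates this sum, which gives the bound on its absolute value.
\end{proof}

\jointthm*
\begin{proof}
Conditioning on the features and on the rule's randomness, Bayes optimality gives
\begin{equation}
\eacc(D)=\bbE\Big[\frac1N\sum_i q(\hat y_i,x_i)\Big]. \label{eq:acc}
\end{equation}

\noindent\textbf{Parts (i) and (ii).} By \eqref{eq:acc}, $O^\gamma(D)$ is the expectation of $\frac\gamma N\sum_i q(\hat y_i,x_i)+(1-\gamma)\,\fid$. On each dataset, choose the lexicographically first of the $K^N$ labelings that maximizes this quantity. The resulting joint rule is optimal. When $\gamma=1$, the argmax labels maximize each summand.

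\medskip\noindent\textbf{Part (iii).} We use the relabeling argument of \citet{dong2025}. Since $D$ differs from argmax, some class $z$ has $\delta=\Pr(a(x_1)=z,\ \hat y_1\ne z)>0$. By independence, the event $E$ that $a(x_i)=z$ and $\hat y_i\ne z$ for all $i$ has probability $\delta^N>0$.

On $E$, the class $z$ is the first maximizer of every $q(x_i)$, and hence of their sum. Non-triviality then gives $\bias(z)=-\pref(z)\le-1/N$. As the biases sum to zero, some point carries a label $w$ with $\bias(w)>0$. Let $D'$ run $D$ and, on $E$, change the label of the first such point to $z$.

This change lowers $|\bias(z)|$ by exactly $1/N$. It increases $|\bias(w)|$ by strictly less than $1/N$, because $|b-1/N|<b+1/N$ for $b>0$. Hence $\efid(D')>\efid(D)$. The relabeled point satisfies $q(z,x_i)\ge q(w,x_i)$, so \eqref{eq:acc} gives $\eacc(D')\ge\eacc(D)$. This last inequality is strict if the largest score is almost surely unique.
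\end{proof}

\end{document}
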